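# COMPRESSION IS NOT A DELAY: LIMITS OF ERROR FEEDBACK WITH TWO TIME SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error feedback allows compression with parameter $\delta$ to be analyzed like a delay of $1/\delta$ steps. A recent paper extended this view to strongly monotone two-time-scale stochastic approximation, with rates $\mathcal O(1/T+1/(\delta^2T^2))$ and $\mathcal O(1/T+\tau^2/T^2)$. We determine how far these guarantees can be improved, and find that the two perturbations differ. Consider $n$ agents, slow noise $\sigma$, and condition numbers $\kappa_f,\kappa_g$. Suppose that the fast noise is small, that the slow sequence is perturbed at least as heavily as the fast one, and that the normalized slow step size is non-increasing, at most $1/2$, and at most the fast one. For $\delta\le1/2$, the best worst-case error under arbitrary compressors has order $\sigma^2/(nT)+\min\{1,\kappa_f^2\kappa_g^2\sigma^2/(\delta T^2)\}$, plus an exponentially decaying term. Under bounded delays the second term is absent. We also find both exponential rates up to absolute constants. The gap comes from a resonance between the error memory of the slow sequence and the fast dynamics. On an explicit problem with coupling strength $\chi$, delays need $\mathcal O(\tau\log\chi)$ iterations, while worst-case compression needs $\Omega(\chi/\delta)$.

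## 1 INTRODUCTION

Two-time-scale stochastic approximation (TTSA) solves $f(x,y)=0$, $g(x,y)=0$ from noisy evaluations by iterating

$$x_{k+1}=x_k+\alpha_k(f(x_k,y_k)+\xi_k),\qquad y_{k+1}=y_k+\beta_k(g(x_k,y_k)+\psi_k).\tag{1}$$

The fast variable $y$ tracks the root $y^*(x)$ of $g(x,\cdot)$, and the slow variable $x$ solves the remaining equation. This scheme underlies bilevel optimization, compositional optimization and actor-critic methods. In distributed implementations, its updates are often compressed or arrive late.

The paper *Error-Feedback Meets Stochastic Approximation with Two Time Scales*, cited below as [EF-TTSA], treats these perturbations together. It stores the unapplied part of each update in a memory and bounds the size of that memory. Compression with parameter $\delta$ then adds $\mathcal O(1/(\delta^2T^2))$ to the rate $\mathcal O(1/T)$, and a delay $\tau$ adds $\mathcal O(\tau^2/T^2)$.

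However, a bound on the size of the memory says little about how it moves. A delay cannot lengthen the path traced by a given sequence of updates. A compressor can make the slow iterate oscillate, and the fast variable must follow. This raises a question:

> *Which of the two higher-order terms is real, and does compression still behave like a delay when a second variable tracks the compressed one?*

### 1.1 MAIN CONTRIBUTIONS

Let $\ell_x\ge\ell_y$ be the *lags* of the slow and fast sequences. A lag is $1/\delta$ for compression and $\tau+1$ for delays of at most $\tau$. The results concern the normalized problem class of Section 2.

**1) Improved upper bounds.** For fast noise $\sigma_\psi\le\sigma_\xi/\kappa_f^2$, the last-iterate mean square error is bounded by the sum of the terms below, with a prefactor $\kappa_f^2$ on the exponential (Theorem 1).

| Perturbation | Leading term | Higher-order term | Time constant $H$ in $e^{-\Theta(T/H)}$ |
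|---|---|---|---|
| Bounded delays | $\sigma_\xi^2/(nT)$ | none | $\kappa_f^2(\ell_x+\kappa_g^2\ell_y)$ |
| Arbitrary compressors | $\sigma_\xi^2/(nT)$ | $\min\{1,\kappa_f^2\kappa_g^2\ell_x\sigma_\xi^2/T^2\}$ | $\kappa_f^2(\kappa_g\ell_x+\kappa_g^2\ell_y)$ |

**2) Resonance under compression.** Suppose $\ell_x\ge2$, $\frac12\ge\alpha_0\ge\alpha_1\ge\cdots$ and $\beta_k\ge\alpha_k$. Then the higher-order term and the extra factor $\kappa_g$ are necessary in the worst case over compressors, even if the fast sequence is uncompressed (Theorem 2). The same construction separates compression from delay exponentially at equal lags (Corollary 1).

**3) A limit for all step sizes.** No nonnegative schedule improves the leading term or the delay time constant, under either perturbation (Theorem 3 and, for the term $\kappa_f^2\ell_x$ under compression, Remark 3). Together with 2), every entry of the table is sharp.

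**4) Removing the resonance.** If the fast oracle is exact and $\ell_x\ge\kappa_g^2\ell_y$, one smoothing step at the server removes all dependence on $\kappa_g$ (Theorem 4).

### 1.2 RELATED WORK

#### 1.2.1 TWO-TIME-SCALE STOCHASTIC APPROXIMATION

Shen & Chen (2022) proved the rate $\mathcal O(1/T)$ for smooth $y^*$, and Chandak (2025) removed the smoothness assumption for contractive operators. Sarkar & Aggarwal (2026) study the sharp rate of the slow iterate under separated step sizes. Lamouri et al. (2026) give examples showing that their constant-step bounds are attained. Li et al. (2022) determine the step-size ratio needed by gradient descent-ascent on quadratics. These works treat unperturbed recursions. For compressed and delayed TTSA, the closest work is [EF-TTSA], which proves only upper bounds.

#### 1.2.2 ERROR-FEEDBACK FRAMEWORK

The virtual iterates we use, and the correspondence between $\tau$ and $1/\delta$, come from Stich et al. (2018) and Stich & Karimireddy (2020). Our two-phase schedule follows Stich (2019). Upper bounds with a noise term that does not decrease with $n$ are known for distributed error-feedback SGD (Stich, 2020).

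Arjevani et al. (2020) give tight bounds for delayed gradient descent on quadratics. Berg Thomsen et al. (2025; 2026) give tight deterministic rates for error feedback with one time scale. Huang et al. (2022) and He et al. (2023) prove lower bounds for broad classes of compressed optimization methods, and we borrow their use of shared compression randomness in Theorem 3. Their bounds contain no $T^{-2}$ noise term, and ours concern the error-feedback recursion specifically. We know of no earlier lower bound that exhibits the interaction between compression and a fast variable.

## 2 PRELIMINARIES

We use the assumptions of [EF-TTSA] with normalized constants. Fix $\kappa_f,\kappa_g\ge9$ and $\sigma_\xi,\sigma_\psi\in[0,1]$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** *For each $x$, the equation $g(x,y)=0$ has a unique solution $y^*(x)$. Both $y^*$ and $\nabla y^*$ are $1$-Lipschitz.*

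**Assumption 2.** *The map $F(x)=f(x,y^*(x))$ is $\kappa_f$-Lipschitz. With respect to the distance $\|x-x'\|+\|y-y'\|$, the map $f$ is $\kappa_f$-Lipschitz and $g$ is $\kappa_g$-Lipschitz.*

**Assumption 3.** *There is a root $x^*$ of $F$ such that, for all $x,y$,*
$$\langle x-x^*,F(x)\rangle\le-\|x-x^*\|^2,\qquad\langle y-y^*(x),g(x,y)\rangle\le-\|y-y^*(x)\|^2.$$

**Assumption 4.** *At step $k$, agent $i\in[n]$ observes $f(x_k,y_k)+\xi_{k,i}$ and $g(x_k,y_k)+\psi_{k,i}$. All noise vectors are independent and centered, with $\|\xi_{k,i}\|\le\sigma_\xi$ and $\|\psi_{k,i}\|\le\sigma_\psi$.*

We measure the error by $\mathrm{err}(x,y)=\|x-x^*\|^2+\|y-y^*(x)\|^2$ and assume $\mathrm{err}(x_0,y_0)\le1$. Averages of the noise over agents are written $\bar\xi_k,\bar\psi_k$.

### 2.1 THE TWO PERTURBATIONS

A map $\mathcal Q$ is *$\delta$-contractive* if $\mathbb E\|\mathcal Q(w)-w\|^2\le(1-\delta)\|w\|^2$ for every $w$. Any randomness is drawn afresh at each step, independently of the noise. It may be shared by all messages of that step.

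---
**Algorithm 1** TTSA with error feedback [EF-TTSA]

Start with $d_{0,i}=e_{0,i}=0$. For $k=0,\dots,T-1$:

1. Agent $i$ forms $w_{k,i}=d_{k,i}+\alpha_k(f(x_k,y_k)+\xi_{k,i})$.
2. It sends $\mathcal Q_x(w_{k,i})$ and stores $d_{k+1,i}=w_{k,i}-\mathcal Q_x(w_{k,i})$.
3. The server sets $x_{k+1}=x_k+\frac1n\sum_i\mathcal Q_x(w_{k,i})$.
4. The same steps are applied to $y$, using $e_{k,i}$, $\beta_k$, $g$, $\psi_{k,i}$ and $\mathcal Q_y$.

---

Here $\mathcal Q_x$ and $\mathcal Q_y$ are $\delta_x$- and $\delta_y$-contractive. We set $\ell_x=1/\delta_x$ and $\ell_y=1/\delta_y$.

---
**Algorithm 2** TTSA with bounded delays

For $k=0,\dots,T-1$:

1. Compute $\alpha_k(f(x_k,y_k)+\bar\xi_k)$. Add it to $x$ once, at one of the steps $k,\dots,k+\ell_x-1$.
2. Compute $\beta_k(g(x_k,y_k)+\bar\psi_k)$. Add it to $y$ once, at one of the steps $k,\dots,k+\ell_y-1$.

---

The delivery times are deterministic. This model contains the fixed-delay algorithm of [EF-TTSA], whose Remark 6 also considers variable bounded delays. Throughout, $\ell_x\ge\ell_y\ge1$.

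A deterministic schedule is *admissible* if

$$\tfrac12\ge\alpha_0\ge\alpha_1\ge\cdots\ge0\qquad\text{and}\qquad\beta_k\ge\alpha_k\ \text{ for all }k.$$

The schedules in [EF-TTSA] are admissible. For Algorithm 1, let $\mathcal E_T^{\rm c}$ be the infimum over admissible schedules of the supremum of $\mathbb E\,\mathrm{err}(x_T,y_T)$. The supremum is over problems, noise laws, starting points and compressors. Define $\mathcal E_T^{\rm d}$ in the same way for Algorithm 2, with delivery times in place of compressors. Finally, put

$$H_{\rm d}=\kappa_f^2(\ell_x+\kappa_g^2\ell_y),\qquad H_{\rm c}=\kappa_f^2(\kappa_g\ell_x+\kappa_g^2\ell_y).$$

## 3 UPPER BOUNDS FOR COMPRESSION AND DELAYS

Let $d_k,e_k$ be the average memories in Algorithm 1, or the sums of undelivered updates in Algorithm 2. In both cases, $\bar x_k=x_k+d_k$ and $\bar y_k=y_k+e_k$ satisfy

$$\bar x_{k+1}=\bar x_k+\alpha_k(f(x_k,y_k)+\bar\xi_k),\qquad\bar y_{k+1}=\bar y_k+\beta_k(g(x_k,y_k)+\bar\psi_k).\tag{2}$$

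Comparing $\bar y_k$ with $y^*(\bar x_k)$, as [EF-TTSA] does, multiplies $d_k$ by $\kappa_g$. For delays we compare it with $y^*(x_k)$ instead, which avoids this factor. The next lemma handles both arguments. Its sequence $\pi_k$ accounts for updates that arrive in bursts.

**Lemma 1.** *Let $\gamma_k\in(0,1]$, and let $\phi_k>0$ satisfy $(1-\gamma_k/2)\phi_k\le\phi_{k+1}\le\phi_k$. Suppose that nonnegative sequences obey*
$$u_{k+1}^2\le((1-\gamma_k)u_k+\theta_k)^2+\varsigma_k.$$

*(a) Let $S>0$, $u_0\le S\phi_0$ and $0\le\pi_k\le S\phi_k$. If*
$$\theta_k+\frac{\varsigma_k}{2S\phi_k}\le\gamma_kS\phi_k+\pi_k-\pi_{k+1}$$
*for all $k$, then $u_k\le6S\phi_k$.*

*(b) If $u_0\le B\phi_0$, $\theta_k\le\gamma_kB\phi_k$ and $\varsigma_k\le\gamma_kB^2\phi_k^2$ for all $k$, then $u_k\le12B\phi_k$.*

**Theorem 1.** *Under Assumptions 1–4, with $\bar\sigma^2=\sigma_\xi^2+\kappa_f^4\sigma_\psi^2$,*

$$\mathcal E_T^{\rm d}\le C\Big(\frac{\bar\sigma^2}{nT}+\kappa_f^2e^{-cT/H_{\rm d}}\Big),\qquad\mathcal E_T^{\rm c}\le C\Big(\frac{\bar\sigma^2}{nT}+\frac{\kappa_f^2\kappa_g^2\bar\sigma^2}{\delta_xT^2}+\kappa_f^2e^{-cT/H_{\rm c}}\Big).$$

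**Remark 1.** The term $\tau^2/T^2$ can therefore be replaced by an exponentially decaying one. The term $1/(\delta^2T^2)$ improves to $1/(\delta T^2)$ plus an exponential. The leading term gains a factor $1/n$.

## 4 COMPRESSION THAT RESONATES WITH THE FAST VARIABLE

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbf i$ for the imaginary unit. Let $\mathrm{clip}(z,r)$ be the projection of $z$ onto the disk of radius $r$ centered at $0$. This map is $1$-Lipschitz in each argument.

Take $x=(p,q,h)\in\mathbb C\times\mathbb C\times\mathbb R^2$ and $y\in\mathbb C$, and write $v=y-q$. For parameters $a,b,\chi\ge1$, define

$$f(x,y)=\big((-1+\mathbf ia)p+\mathrm{clip}(p,\chi|v|),\ -q+\mathrm{clip}(q,|v|),\ -h\big),\qquad g(x,y)=-(1+\mathbf ib)v.\tag{3}$$

Then $y^*(x)=q$, $x^*=0$ and $F(x)=((-1+\mathbf ia)p,-q,-h)$. Assumptions 1–3 hold whenever $a+\chi+3\le\kappa_f$ and $b+1\le\kappa_g$.

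We set $\psi_{k,i}=0$. The noise $\xi_{k,i}$ is $\pm\sigma_\xi$ with a fair sign, placed on the two coordinates of $h$ alternately as $k$ increases. The run starts from $p_0=1$, with all other coordinates zero.

The mechanism has three stages:

1. The drift and the noise sustain a memory of some size $R$.
2. The compressor uses this memory to move $q$ around a circle of radius $R$, a quarter turn out of phase with $y$. This amplifies $|y|$ to about $bR$.
3. The resulting tracking error cancels the damping of $p$ whenever $|p|\lesssim\chi bR$.

**Lemma 2.** *Let $a,b,\chi\ge3$ and $0<\delta\le1/2$. Suppose that $\alpha_*>0$ and $0<\eta\le1/25$ satisfy*

$$\alpha_*\ge\frac{48\delta}{a\chi b}\qquad\text{or}\qquad\eta\le\frac{\chi b\,\alpha_*\sigma_\xi}{54\sqrt\delta}.\tag{4}$$

*For every $T$ and every admissible schedule, there is a deterministic, time-invariant, $\delta$-contractive $\mathcal Q_x$ with the following property. For every $n$, Algorithm 1 on (3), with $\mathcal Q_y$ the identity, satisfies $|p_T|\ge\eta e^{-\alpha_*T}$ surely.*

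**Theorem 2.** *If $\delta_x\le1/2$, then for every $n$, $\delta_y$ and $\sigma_\psi$,*

$$\mathcal E_T^{\rm c}\ge c\min\Big\{1,\frac{\kappa_f^2\kappa_g^2\sigma_\xi^2}{\delta_xT^2}\Big\}+c\exp\Big(-\frac{C\delta_xT}{\kappa_f^2\kappa_g}\Big).$$

On a single problem, the gap between the two algorithms can be exponential, even at the equal lags used in [EF-TTSA].

**Corollary 1.** *Consider (3) without noise, with $a=b=3$ and $\chi\ge3$. Let $\ell_x=\ell_y=\ell$ for an integer $\ell\ge2$. Algorithm 2 reaches $\mathrm{err}\le10^{-3}$ in $C\ell\log\chi$ iterations, from every start with $\mathrm{err}\le1$. For Algorithm 1, no admissible schedule guarantees this for all compressors in fewer than $c\ell\chi$ iterations.*

**Remark 2.** In Corollary 1, neither $F$ nor $g$ depends on $\chi$. The slow and fast problems are thus both well conditioned when considered separately. Only their coupling grows.

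## 5 A LOWER BOUND FOR ARBITRARY STEP SIZES

We next explain the product $\kappa_f^2\kappa_g^2$ in both time constants. Let $a=\kappa_f/3$ and $b=\kappa_g/3$. For $x\in\mathbb C$ and $y=(y',y'')\in\mathbb C^2$, set

$$f(x,y)=(-1+\mathbf ia)x+\mathrm{clip}(2x,a|y'-x|),\qquad g(x,y)=\big(x-y',\ -(1+\mathbf ib)y''\big).\tag{5}$$

Here $y^*(x)=(x,0)$ and $x^*=0$. The map $f$ is $(2a+3)$-Lipschitz, so Assumptions 1–3 hold. We start from $x_0=y_0'=y_0''=2^{-1/2}$.

The coordinate $y''$ limits the total size of the fast steps. The coordinate $y'$ then limits the progress of $x$.

**Lemma 3.** *For all nonnegative step sizes, including adaptively chosen ones, $N$ noiseless steps of (1) on (5) satisfy*
$$\mathrm{err}(x_N,y_N)\ge c\exp\big(-CN/(\kappa_f^2\kappa_g^2)\big).$$

**Theorem 3.** *Fix any deterministic nonnegative schedule. The worst-case value of $\mathbb E\,\mathrm{err}(x_T,y_T)$ is at least*

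$$\frac{c\sigma_\xi^2}{nT}+c\exp\Big(-\frac{CT}{\kappa_f^2\kappa_g^2\ell_y}\Big)\quad\text{for Algorithm 1},\qquad\frac{c\sigma_\xi^2}{nT}+ce^{-CT/H_{\rm d}}\quad\text{for Algorithm 2}.$$

**Remark 3.** For Algorithm 1, the exponential term can also be replaced by $ce^{-CT/H_{\rm d}}$. This is proved with the theorem.

Theorems 1–3 combine as follows. For the minimum with $1$, note that the zero schedule has error at most $1$.

**Corollary 2.** *Suppose $\sigma_\psi\le\sigma_\xi/\kappa_f^2$, and $\delta_x\le1/2$ in the case of compression. Put*

$$M_{\rm d}=\frac{\sigma_\xi^2}{nT},\qquad M_{\rm c}=\frac{\sigma_\xi^2}{nT}+\min\Big\{1,\frac{\kappa_f^2\kappa_g^2\sigma_\xi^2}{\delta_xT^2}\Big\}.$$

*Then, for $\bullet\in\{{\rm d},{\rm c}\}$,*

$$c\big(M_\bullet+e^{-CT/H_\bullet}\big)\le\mathcal E_T^\bullet\le C\big(M_\bullet+\kappa_f^2e^{-cT/H_\bullet}\big).$$

**Remark 4.** Suppose only the slow sequence is perturbed, with lag $\ell$. Up to logarithms, the leading term takes over after $\kappa_f^2(\ell+\kappa_g^2)$ iterations under delays. Under compression it takes over after $n\kappa_f^2\kappa_g^2\ell$ iterations. So the lag adds to the cost of the fast problem in one case and multiplies it in the other. With $n=1$ and equal lags, the two worst-case thresholds agree.

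## 6 TTSA WITH A SMOOTHED SLOW ITERATE

The server can suppress the resonance without further communication.

---
**Algorithm 3** Error feedback with server smoothing

Run Algorithm 1 with $\hat x_0=x_0$, replacing its third line by
$$\hat x_{k+1}=\hat x_k+\frac1n\sum_i\mathcal Q_x(w_{k,i}),\qquad x_{k+1}=x_k+\delta_x(\hat x_k-x_k).$$

---

**Theorem 4.** *Suppose Assumptions 1–4 hold, $\sigma_\psi=0$ and $\ell_x\ge\kappa_g^2\ell_y$. For an admissible schedule and all compressors, Algorithm 3 satisfies*

$$\mathbb E\,\mathrm{err}(x_T,y_T)\le C\Big(\frac{\sigma_\xi^2}{nT}+\frac{\kappa_f^2\sigma_\xi^2}{\delta_xT^2}+\kappa_f^2e^{-c\delta_xT/\kappa_f^2}\Big).$$

**Remark 5.** For $\delta_x\le1/2$, this improves on the lower bound for Algorithm 1 by a factor $\kappa_g^2$ in the higher-order term and a factor $\kappa_g$ in the time constant.

## 7 CONCLUSION AND FUTURE WORK

For admissible schedules and small fast noise, we have determined the worst-case rates of compressed and delayed TTSA. The polynomial higher-order term of [EF-TTSA] is removable for delays. For arbitrary compressors it can be reduced but not removed, and its coefficient contains both condition numbers.

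Several questions remain open:

- The compressor in Lemma 2 is tailored to the schedule, and its analysis uses monotonicity of $\alpha_k$. We prove no such bound for Top-$k$ or for non-monotone schedules.
- The lower bound for Algorithm 2 uses variable delays.
- We have not shown that the coefficient of $\sigma_\psi^2$ in Theorem 1 is sharp.
- Local updates are not covered.

# APPENDIX

## A. PROOFS OF THE UPPER BOUNDS

### A.1. PROOF OF LEMMA 1

Put $U_k=\max\{u_k,S\phi_k\}$ and $M=(1-\gamma_k)U_k+\gamma_kS\phi_k+\theta_k$. Since $M\ge S\phi_k\ge S\phi_{k+1}$,

$$U_{k+1}\le\sqrt{M^2+\varsigma_k}\le M+\frac{\varsigma_k}{2S\phi_k}.$$

Hence $W_k=U_k+\pi_k$ satisfies $W_{k+1}\le(1-\gamma_k)W_k+3\gamma_kS\phi_k$. We have $W_0\le2S\phi_0$. If $W_k\le6S\phi_k$, then $W_{k+1}\le6S(1-\gamma_k/2)\phi_k\le6S\phi_{k+1}$. This proves (a). Part (b) is the case $S=2B$, $\pi_k=0$. $\square$

### A.2. PROOF OF THEOREM 1

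Translate so that $x^*=0$. Write $\|Z\|_*=(\mathbb E\|Z\|^2)^{1/2}$ and $v_k=y_k-y^*(x_k)$. Let $(\iota,H)=(1,H_{\rm c})$ for compression and $(\iota,H)=(0,H_{\rm d})$ for delays.

For a small absolute constant $\epsilon$, choose

$$\frac1{\alpha_k}=\frac H{\epsilon^2}+\frac{(k-T/2)_+}4,\qquad\beta_k=\frac{\kappa_f^2\alpha_k}\epsilon.\tag{6}$$

This schedule is admissible and satisfies

$$\alpha_0\kappa_f^2\kappa_g^\iota\ell_x\le\epsilon^2,\qquad\beta_0\kappa_g^2\ell_y\le\epsilon,\qquad\alpha_{k+1}\ge(1-\alpha_k/4)\alpha_k.$$

Define the envelope

$$\phi_k=\kappa_f\prod_{j<k}\Big(1-\frac{\alpha_j}4\Big)+\sigma_\xi\sqrt{\frac{\alpha_k}n}+\kappa_f\sigma_\psi\sqrt{\frac{\beta_k}n}+\iota\kappa_f\kappa_g\big(\alpha_k\sigma_\xi\sqrt{\ell_x}+\beta_k\sigma_\psi\sqrt{\ell_y}\big).$$

Then $(1-\alpha_k/4)\phi_k\le\phi_{k+1}\le\phi_k$, so Lemma 1 applies whenever $\gamma_k\ge\alpha_k/2$. Also, $\phi_j\le2\phi_k$ when $k-\ell_x\le j\le k$.

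Let $X,V,D,E$ be the maxima over $0\le k\le T$ of $\|\bar x_k\|_*$, $\|v_k\|_*$, $\|d_k\|_*$, $\|e_k\|_*$, each divided by $\phi_k$. These are finite. With $P=X+V+D$,

$$\|f(x_k,y_k)\|_*\le\kappa_fP\phi_k,\qquad\|g(x_k,y_k)\|_*\le\kappa_gV\phi_k.$$

In Steps 1–4, the constants hidden by $\lesssim$ are absolute and independent of $\epsilon$.

**Step 1: the memories.** For compression, contractivity and independence of the new noise give

$$\|d_{k+1,i}\|_*^2\le\big((1-\delta_x/2)\|d_{k,i}\|_*+\alpha_k\kappa_fP\phi_k\big)^2+\alpha_k^2\sigma_\xi^2.$$

Apply Lemma 1(b) with $B=2\alpha_0\ell_x\kappa_fP+\sqrt2/(\kappa_f\kappa_g)$. The same argument applies to $e_{k,i}$ with $B=2\beta_0\ell_y\kappa_gV+\sqrt2/(\kappa_f\kappa_g)$.

For delays, $d_k$ is a sum of at most $\ell_x$ recent updates, whose noises are independent. The same holds for $e_k$ with $\ell_y$. Therefore

$$D\le2\alpha_0\ell_x\kappa_fP+2\sqrt{\alpha_0\ell_x},\qquad E\le2\beta_0\ell_y\kappa_gV+2\sqrt{\beta_0\ell_y}/\kappa_f.$$

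In both cases,

$$\kappa_f\kappa_g^\iota D\lesssim\epsilon^2P+1,\qquad\kappa_f\kappa_gE\lesssim\epsilon\kappa_fV+1.\tag{7}$$

**Step 2: the slow variable.** Since $\alpha_k\le\kappa_f^{-2}$, Assumptions 2–3 give $\|x+\alpha_kF(x)\|\le(1-\alpha_k/2)\|x\|$. Moreover, $\|f(x_k,y_k)-F(\bar x_k)\|\le\kappa_f(\|d_k\|+\|v_k\|)$. By (2),

$$\|\bar x_{k+1}\|_*^2\le\big((1-\alpha_k/2)\|\bar x_k\|_*+\alpha_k\kappa_f(D+V)\phi_k\big)^2+\alpha_k\phi_k^2.$$

Lemma 1(b) yields

$$X\lesssim1+\kappa_f(D+V).\tag{8}$$

**Step 3: the fast variable.** Let $r_k=\bar x_k$ for compression and $r_k=x_k$ for delays. Then

$$r_{k+1}-r_k=m_k+\zeta_k,\qquad m_k=\sum_{j\in J_k}\alpha_jf(x_j,y_j),\qquad\zeta_k=\sum_{j\in J_k}\alpha_j\bar\xi_j.$$

Here $J_k=\{k\}$ for compression. For delays, $J_k$ indexes the slow updates delivered at step $k$.

Put $z_k=\bar y_k-y^*(r_k)$, so that $\|z_k-v_k\|\le\|e_k\|+\iota\|d_k\|$. Comparing $g(x_k,y_k)$ with $g(x_k,y^*(x_k)+z_k)$ and using $\beta_k\le\kappa_g^{-2}$ gives

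$$\|z_k+\beta_kg(x_k,y_k)\|\le(1-\beta_k/2)\|z_k\|+\beta_k\kappa_g\|z_k-v_k\|.\tag{9}$$

Condition on $(x_j,y_j)_{j\le k}$, $r_k$ and $\bar y_k$. The centered vectors $\zeta_k$ and $\bar\psi_k$ are independent of this information and of each other. For delays, this holds because a slow update has no influence before its delivery.

By Assumption 1, the increment $y^*(r_{k+1})-y^*(r_k)$ has conditional variance at most $\|\zeta_k\|_*^2$. Its conditional mean has norm at most $\|m_k\|+\frac12\|\zeta_k\|_*^2$. Furthermore, $\alpha_j^2\sigma_\xi^2/n\le\alpha_j\min\{\phi_j,\phi_j^2\}$.

Thus $u_k=\|z_k\|_*$ satisfies the recursion of Lemma 1 with $\gamma_k=\beta_k/2$ and

$$\theta_k=\beta_k\kappa_g(E+\iota D)\phi_k+\sum_{j\in J_k}\alpha_j\big(\kappa_fP+\tfrac12\big)\phi_j,\qquad\varsigma_k=\frac{\beta_k\phi_k^2}{\kappa_f^2}+\sum_{j\in J_k}\alpha_j\phi_j^2.$$

Set $\omega_j=\alpha_j\kappa_f(P+2)\phi_j$. For any $S\ge1/\kappa_f$,

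$$\theta_k+\frac{\varsigma_k}{2S\phi_k}\le\beta_k\phi_k\Big(\kappa_g(E+\iota D)+\frac1{\kappa_f}\Big)+\sum_{j\in J_k}\omega_j.$$

Let $\pi_k$ be the sum of $\omega_j$ over those $j<k$ that are not in $J_0\cup\dots\cup J_{k-1}$. Then

$$\sum_{j\in J_k}\omega_j=\omega_k+\pi_k-\pi_{k+1},\qquad\omega_k=\frac{\epsilon(P+2)}{\kappa_f}\beta_k\phi_k,\qquad\pi_k\le\frac{2\epsilon(P+2)}{\kappa_f}\phi_k.$$

So Lemma 1(a) applies with

$$S=2\kappa_g(E+\iota D)+\frac{2+2\epsilon(P+2)}{\kappa_f}.$$

It gives $V\le6S+E+\iota D$. By (7),

$$\kappa_fV\lesssim\epsilon\kappa_fV+\epsilon P+1.\tag{10}$$

**Step 4: closing the estimates.** For small $\epsilon$, (10) gives $\kappa_fV\lesssim\epsilon P+1$. Then (7) and (8) give $P\lesssim\epsilon P+1$, and hence $P\lesssim1$. Therefore $\mathbb E\,\mathrm{err}(x_T,y_T)\lesssim\phi_T^2$.

Finally, $\alpha_T\le8/T$ and $\prod_{j<T}(1-\alpha_j/4)\le e^{-\epsilon^2T/(8H)}$. Substituting these bounds and using $\ell_y\le\ell_x$ proves the theorem. $\square$

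## B. PROOFS FOR THE RESONANCE CONSTRUCTION

### B.1. PROOF OF LEMMA 2

Set $R=6\eta/(\chi b)$, so that $R\le2\eta/3$. Let $K$ be the number of indices $k<T$ with $\alpha_k\ge\alpha_*$. By monotonicity, these indices are $0,\dots,K-1$. Define $R_0=0$ and

$$R_{k+1}=\begin{cases}\min\{R,\ R_k+\alpha_kR\},&k<K,\\R_k/2,&k\ge K.\end{cases}$$

We first prescribe a trajectory, and then construct a compressor that produces it.

**Step 1: the trajectory.** Start from $\bar p_0=1$, $y_0=0$ and $h_0=0$. Given $\bar p_k\ne0$ and $y_k$, choose $t_k\ge0$ with

$$R_k\le t_k|\bar p_k|\le\sqrt{1+2\delta}\,R_k.\tag{11}$$

With the convention $0/|0|=1$, put

$$p_k=(1-\mathbf it_k)\bar p_k,\qquad q_k=-\mathbf iR_k\frac{y_k}{|y_k|},\qquad d_k=(\mathbf it_k\bar p_k,\ -q_k,\ 0).$$

Since $q_k$ is orthogonal to $y_k$, we have $|v_k|\ge\max\{|q_k|,|y_k|\}$. The $q$-component of $f$ therefore vanishes. Its $p$-component is $(-s_k+\mathbf ia)p_k$, where $s_k=(1-\chi|v_k|/|p_k|)_+\in[0,1]$.

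Define

$$\bar p_{k+1}=\bar p_k+\alpha_k(-s_k+\mathbf ia)p_k,\qquad y_{k+1}=y_k-\beta_k(1+\mathbf ib)v_k,\qquad h_{k+1}=(1-\alpha_k)h_k+\alpha_k\bar\xi_k.$$

Then $x_k+d_k=(\bar p_k,0,h_k)$ satisfies (2). Only $h_k$ is random.

We have $\bar p_{k+1}=m_k\bar p_k$, where

$$m_k=1+\alpha_k(at_k-s_k)+\mathbf i\alpha_k(a+s_kt_k).$$

Consequently,

$$|m_k|^2\ge(1-\alpha_k)^2+\alpha_k^2\ge\max\{\tfrac12,\ e^{-2\alpha_k}\},\qquad|m_k|\ge1\ \text{ if }s_k=0.\tag{12}$$

**Step 2: the slow variable stalls.** Suppose $R_k=R$, and write $r=|y_k|$. Direct substitution gives

$$|y_{k+1}|=\big|r+\beta_k(bR-r)-\mathbf i\beta_k(R+br)\big|.$$

We claim that

$$(bR-|y_{k+1}|)_+\le e^{-\beta_k}(bR-|y_k|)_+.\tag{13}$$

If $r\le bR$, the real part gives (13). If $r>bR$ and $\beta_k\le1$, the real part is at least $bR$. If $r>bR$ and $\beta_k>1$, the imaginary part has modulus at least $bR$. This proves the claim.

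Let $A_k=\sum_{j<k}\alpha_j$. For $k\le K$ we have $R_k=R\min\{1,A_k\}$, and the first $A_k$ to reach $1$ is at most $3/2$. Since $\beta_j\ge\alpha_j$, (13) shows that $|y_k|\ge bR/2$ whenever $k\le K$ and $A_k\ge5/2$.

We now prove by induction that $|\bar p_k|\ge\eta$ for $k\le K$. For $k<K$, there are three cases.

- If $A_k<5/2$, then (12) gives $|\bar p_{k+1}|\ge e^{-3}\ge\eta$.
- If $|\bar p_k|>2\eta$, then (12) gives $|\bar p_{k+1}|\ge\sqrt2\eta$.
- Otherwise, $|p_k|\le2\eta+\sqrt2R\le3\eta=\chi bR/2\le\chi|v_k|$. Hence $s_k=0$ and $|\bar p_{k+1}|\ge|\bar p_k|$.

For $K\le k<T$ we have $\alpha_k<\alpha_*$. Thus (12) gives $|p_T|\ge|\bar p_T|\ge\eta e^{-\alpha_*T}$.

**Step 3: the memories satisfy the contraction bound.** On this trajectory, agent $i$ has input $w_{k,i}=d_k+\alpha_k(f(x_k,y_k)+\xi_{k,i})$. Its $q$-component has modulus $R_k$. Its $p$-component $w_k^p$ is deterministic and satisfies

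$$\operatorname{Im}(w_k^p/\bar p_k)=t_k+\alpha_k(a+s_kt_k).\tag{14}$$

In particular, $|w_k^p|\ge R_k+\alpha_ka|\bar p_k|$.

For the $h$-component, put $\alpha_{-1}=1$ and $\lambda_j=\alpha_j\prod_{j<l<k}(1-\alpha_l)$ for $-1\le j<k$. These weights sum to one, and $h_k=\sum_{j\ge0}\lambda_j\bar\xi_j$. Admissibility gives $\lambda_{j-1}\ge\lambda_j/2$. The indices $j\ge0$ with the parity of $k$ therefore carry weight at most $2/3$.

The coordinate of $h_k$ that receives noise at step $k$ thus has modulus at most $2\sigma_\xi/3$. Hence the $h$-component of $w_{k,i}$ has norm at least $\alpha_k\sigma_\xi/3$.

Let $k<K$ and set $G=\alpha_ka\eta$. Then $G\ge4\alpha_kR$, so $R_{k+1}\le R_k+G/4$. It follows that

$$\|w_{k,i}\|^2\ge(R_k+G)^2+R_k^2+\frac{\alpha_k^2\sigma_\xi^2}9\ge2\Big(R_{k+1}+\frac G4\Big)^2+\frac{\alpha_k^2\sigma_\xi^2}9.$$

The first alternative in (4) gives $G/4\ge2\delta R$. The second gives $\alpha_k^2\sigma_\xi^2/9\ge9\delta R^2$. In either case,

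$$\|w_{k,i}\|^2\ge2(1+4\delta)R_{k+1}^2.$$

This also holds for $k\ge K$, since then $\|w_{k,i}\|^2\ge2R_k^2=8R_{k+1}^2$. By (11) and $\delta\le1/2$,

$$\|d_{k+1}\|^2\le2(1+\delta)R_{k+1}^2\le(1-\delta)\|w_{k,i}\|^2.\tag{15}$$

**Step 4: one fixed compressor.** If $K=0$, all memories vanish and the identity map suffices. Otherwise $R_k>0$ for $k\ge1$, so (11) allows an interval of values of $t_k$.

Neither $\bar p_k$ nor $v_k$ depends on this choice, and $s_k$ is non-decreasing in $t_k$. So (14) is strictly increasing in $t_k$. We may therefore choose the $t_k$ successively so that $w_0^p,\dots,w_{T-1}^p$ are distinct.

Define $\mathcal Q_x(w)=w-d_{k+1}$ if, for some $k<T$, the $p$-component of $w$ equals $w_k^p$ and $\|d_{k+1}\|^2\le(1-\delta)\|w\|^2$. Define $\mathcal Q_x(w)=w$ otherwise. This map is $\delta$-contractive by construction.

By (15), (2) and induction, every agent holds the memory $d_k$ at step $k$, and Algorithm 1 follows the prescribed trajectory. $\square$

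### B.2. PROOFS OF THEOREM 2 AND COROLLARY 1

For Theorem 2, take $a=\chi=\kappa_f/3$, $b=\kappa_g/3$ and $\delta=\delta_x$. Apply Lemma 2 with each of the following choices, omitting the second if $\sigma_\xi=0$:

$$(\alpha_*,\eta)=\Big(\frac{48\delta}{a\chi b},\ \frac1{25}\Big),\qquad(\alpha_*,\eta)=\Big(\frac1T,\ \min\Big\{\frac1{25},\frac{\chi b\sigma_\xi}{54\sqrt\delta\,T}\Big\}\Big).$$

The identity is $\delta_y$-contractive, and the larger of two lower bounds is at least their average. This proves the theorem.

In Corollary 1, the first choice gives $\mathrm{err}(x_T,y_T)\ge\frac1{625}\exp(-32T/(3\ell\chi))$. This proves the lower bound.

For the upper bound, substitute $\tilde p=p/\chi$. Algorithm 2 commutes with this substitution, which turns (3) into the same problem with $\chi=1$. Theorem 1 applies to that problem with $\kappa_f=\kappa_g=9$. Returning to $p$ gives $\mathrm{err}(x_T,y_T)\le C\chi^2e^{-cT/\ell}$. $\square$

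## C. PROOFS FOR ARBITRARY STEP SIZES

### C.1. PROOF OF LEMMA 3

We construct a potential that cannot decrease quickly, in the spirit of Chetaev's instability method.

Put $\rho=a(y'/x-1)$ and $s=1-\min\{2,|\rho|\}$, so that $f=(-s+\mathbf ia)x$. Consider one step with sizes $\alpha,\beta\ge0$, and write $A=\alpha a^2$ and $\hat\beta=\min\{\beta,1\}$. Then

$$x^+=mx,\qquad m=1+\alpha(-s+\mathbf ia),\qquad\rho^+=\frac{(1-\beta)\rho-\mathbf iA+As/a}m,\tag{16}$$

and

$$|m|^2\ge1+\frac{A^2-2As}{a^2}.\tag{17}$$

In particular, $x$ never vanishes.

**Step 1: a bounded correction to $\log|x|$.** Choose smooth, compactly supported functions $\varphi_1,\varphi_2$ on $\mathbb R$. We require $0\le\varphi_1\le1$ and $\varphi_2'\ge-1/2$ everywhere, with $\varphi_1=1$ and $\varphi_2'=3/2$ near zero. For a large absolute constant $M$, set

$$\varphi(\rho)=M\varphi_1(\operatorname{Re}\rho/M)\,\varphi_2(-\operatorname{Im}\rho/M).$$

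The derivative of $\varphi$ in the direction $-\mathbf i$ equals $3/2$ on $|\rho|\le2$ and is at least $-1/2$ everywhere. Since $s\le1$, and $s=-1$ outside that disk, this derivative is at least $s+1/2$. For large $M$, the second derivative in that direction has modulus at most $1/2$. Hence

$$\varphi(\rho-\mathbf iA)\ge\varphi(\rho)+A(s+\tfrac12)-A^2/4.\tag{18}$$

Fix an absolute constant $A_0\ge4$ with $A_0^2/8\ge2\sup|\varphi|$. For all $z,\lambda\in\mathbb C$ and $|w|\le A_0$,

$$|\varphi(\lambda z+w)-\varphi(z+w)|\le C\min\{1,|\lambda-1|\}.\tag{19}$$

Indeed, if $|\lambda-1|\le1/2$, both terms vanish unless $|z|\le C$, and $\varphi$ is Lipschitz. Otherwise, boundedness of $\varphi$ suffices.

**Step 2: the one-step inequality.** We claim that, for $a$ above an absolute constant $a_0$,

$$a^2\log|m|+\varphi(\rho^+)-\varphi(\rho)\ge-C\hat\beta.\tag{20}$$

If $A\ge A_0$ and $a\ge A_0$, then (17) gives

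$$a^2\log|m|\ge\frac{a^2}2\log\Big(1+\frac{A_0^2}{2a^2}\Big)\ge\frac{A_0^2}8.$$

This implies (20).

Now let $A\le A_0$. For large $a$, (17) and the bound $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ give

$$a^2\log|m|\ge A^2/2-As-CA/a.$$

We also have $|1/m-1|\le4A/a$. In (16), remove the term $As/a$ using the Lipschitz property of $\varphi$. Then remove the factors $1/m$ and $1-\beta$ using (19). This gives

$$\varphi(\rho^+)\ge\varphi(\rho-\mathbf iA)-CA/a-C\hat\beta.$$

By (18), the left side of (20) is at least $A^2/4+A/2-CA/a-C\hat\beta$. For large $a$, this proves the claim.

**Step 3: the cost of fast steps.** The coordinate $y''$ is multiplied by $\mu=1-\beta(1+\mathbf ib)$. Always $|\mu|^2\ge b^2/(1+b^2)\ge e^{-1/b^2}$. If $\beta\ge4/b^2$, then $|\mu|^2\ge1+2\beta\ge e^{\hat\beta}$. In either case,

$$\log|\mu|\ge\hat\beta/2-3/b^2.$$

Let $\Sigma=\sum_{k<N}\min\{\beta_k,1\}$. If $\Sigma\ge6N/b^2$, then $|y''_N|\ge|y''_0|$. If $\Sigma<6N/b^2$ and $a\ge a_0$, summing (20) gives

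$$\log|x_N/x_0|\ge-C-\frac{CN}{a^2b^2}.$$

Finally, if $a<a_0$, the bound $|y''_N|^2\ge\frac12e^{-N/b^2}$ already proves the lemma. $\square$

### C.2. PROOF OF THEOREM 3 AND REMARK 3

**The leading term.** Take the scalar problem $f=-x$, $g=-y$ with $x_0=1$, $y_0=0$ and slow noise $\pm\sigma_\xi$. Use no perturbation. Then $x_T=\Pi+\sum_{j<T}\lambda_j\bar\xi_j$, with deterministic coefficients satisfying $\Pi+\sum_j\lambda_j=1$. By Cauchy–Schwarz,

$$\mathbb Ex_T^2\ge\Pi^2+\frac{\sigma_\xi^2}{nT}(1-\Pi)^2\ge\frac{\sigma_\xi^2}{2nT}.$$

**The fast lag.** Use (5) without noise.

For Algorithm 2, split time into blocks of length $\ell_y$ and deliver all updates at the end of their block. This is allowed because $\ell_y\le\ell_x$.

For Algorithm 1, let both compressors equal the identity with probability $\delta_y$ and zero otherwise, using one shared coin. They are contractive because $\delta_y\ge\delta_x$.

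In both cases the iterates are constant between deliveries. Each delivery is therefore one step of (1), with the accumulated step sizes. The number $N$ of deliveries has mean at most $T/\ell_y$. Lemma 3 and Jensen's inequality give

$$\mathbb E\,\mathrm{err}(x_T,y_T)\ge c\exp\big(-CT/(\kappa_f^2\kappa_g^2\ell_y)\big).$$

**The slow lag.** On the same problem, deliver slow updates in blocks of length $\ell_x$, or with probability $\delta_x$ using a shared coin. Each delivery multiplies $x$ by $1+\bar\alpha(-\bar s+\mathbf ia)$ for some $\bar\alpha\ge0$ and $|\bar s|\le1$. This factor has squared modulus at least $a^2/(1+a^2)\ge e^{-1/a^2}$. Jensen's inequality gives $\mathbb E|x_T|^2\ge\frac12e^{-T/(a^2\ell_x)}$.

For either algorithm, the larger of the last two bounds is at least $ce^{-CT/H_{\rm d}}$. Averaging it with the bound for the leading term completes the proof. $\square$

## D. PROOF OF THEOREM 4

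Take $\alpha_k$ from (6) with $H=\kappa_f^2\ell_x$, and let $\beta_k=\epsilon\delta_x$. This schedule is admissible, and $\beta_k\kappa_g^2\ell_y\le\epsilon$. Use the envelope

$$\phi_k=\kappa_f\prod_{j<k}(1-\alpha_j/4)+\sigma_\xi\sqrt{\alpha_k/n}+\kappa_f\alpha_k\sigma_\xi\sqrt{\ell_x}.$$

The virtual iterate $\bar x_k=\hat x_k+d_k$ satisfies (2). Put $d'_k=\bar x_k-x_k$. Then $d'_0=0$ and

$$d'_{k+1}=(1-\delta_x)d'_k+\delta_xd_k+\alpha_k(f(x_k,y_k)+\bar\xi_k),\qquad x_{k+1}-x_k=\delta_x(d'_k-d_k).$$

Define $X,V,E,P$ as in A.2, now with $D=\max_k(\|d_k\|_*+\|d'_k\|_*)/\phi_k$. Apply Lemma 1(b) first to $d_{k,i}$ and $e_{k,i}$, as in Step 1 of A.2, and then to $d'_k$. This gives

$$\kappa_fD\lesssim\epsilon^2P+1,\qquad\kappa_gE\lesssim\epsilon V.$$

Step 2 of A.2, with $d'_k$ in place of $d_k$, gives $X\lesssim1+\kappa_f(D+V)$.

For $z_k=\bar y_k-y^*(x_k)$, inequality (9) and the Lipschitz property of $y^*$ imply

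$$\|z_{k+1}\|_*\le(1-\beta_k/2)\|z_k\|_*+(\beta_k\kappa_gE+\delta_xD)\phi_k.$$

Lemma 1(b) gives $V\lesssim1/\kappa_f+\kappa_gE+D/\epsilon$. For small $\epsilon$, it follows that $\kappa_fV\lesssim\epsilon P+1/\epsilon$, and then that $P\lesssim\epsilon P+1/\epsilon$. Thus $P\le C$ and $\mathbb E\,\mathrm{err}(x_T,y_T)\le C\phi_T^2$. The bounds on $\alpha_T$ and on the product from Step 4 of A.2 finish the proof. $\square$
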